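\documentclass[onecolumn,amsmath,amssymb,aps,prx,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\title{Sharp All-Order Response to Inexact Gains in Recursive State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the gain equation of a Kalman filter is solved inexactly, each defect displaces the covariance and hence every later gain equation. Ji et al.\ expanded the resulting excess risk through fourth order in the defects, with an absolute sixth-order remainder whose constant depends on the model and the horizon. We replace this remainder by an optimal relative one. The model enters through one number $\kappa$, the squared gain of the loop from the defects to the reference innovations. For every horizon $T\ge3$ and defects of any size, the remainder lies between $-\kappa^2/(1+\kappa)$ and $\kappa^2+\dots+\kappa^{T-1}$ times the quadratic response, and both ends are attained. The full expansion converges whenever $\kappa<1$, and this threshold is sharp. Its relative error after $p$ terms is at most $c_p\kappa^p/(1-\kappa)$ in every dimension and at every horizon, where the best constant is $c_p=\pi^{-1}\ln p+O(1)$. With process noise bounded below, a one-step test bounds $\kappa$ without any stability assumption, and residual-certified gains obey a horizon-free remainder bound at every tolerance. For observation matrices of full column rank, we find the exact defect cap at which the best absolute sixth-order constant ceases to be $O(T)$.
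\end{abstract}

\maketitle

\section{Introduction}

A Kalman filter obtains its gain from a linear system built from the current covariance. Rounding~\cite{verhaegen} and truncated Krylov iterations~\cite{bardsley} leave an error in the solution. That error raises the posterior covariance, and the next linear system inherits the increase. Filters often run for thousands of steps, so a prediction of the accumulated loss is most useful if its accuracy does not deteriorate with the length of the run.

The closest earlier work is that of Ji et al.~\cite{ji}, whose setting and terminology we adopt. They measure each defect from the exact gain for the implemented covariance. Their Theorem~1 states that the task-weighted covariance response satisfies
\begin{equation}
\bigl|\cR_T-\cB_T-\cC_T^{\rm infl}+\cC_T^{\rm reopt}\bigr|\le C_{6,T}(\bar\delta)\,\delta^6
\label{eq:source}
\end{equation}
for defects of Frobenius norm at most $\delta\le\bar\delta$. Here $\cB_T$ is quadratic in the defects, and the two quartic terms describe innovation inflation and gain reoptimization. The constant in their proof comes from a product of one-step norm bounds and can grow exponentially in $T$. They point out that the estimate does not give uniform relative accuracy, since $\cB_T$ may be much smaller than $\delta^2$. They also show analyticity in an unspecified neighborhood of zero. Their time-uniform bounds are of second order and require a reference loop that contracts the Euclidean norm at each step.

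Several other lines of work treat perturbed Riccati recursions. Li and Ni~\cite{li} give finite-horizon performance-difference relations, and nonfragile filter designs bound the steady-state covariance under gain uncertainty~\cite{yang}. Perturbations of the model data are studied in Refs.~\cite{sun,bdp,newton}; the last of these uses a closed-loop $H_\infty$ norm in a first-order bound. Bishop, Del Moral, and Niclas~\cite{bdn} expand Riccati diffusions to any order in a sampling-noise parameter. For inexact policy iteration, Pang and Jiang~\cite{pang} prove local input-to-state stability, and Rodr\'iguez, Sosa, and Becerril~\cite{rodriguez} obtain matching orders for the error floors. We know of no earlier improvement of Eq.~\eqref{eq:source}.

We change the small parameter. In place of $\delta$ we use the \emph{loop gain} $\kappa$, the squared norm of the causal matrix that carries the defects into later normalized innovations. A scalar random walk started at its steady state shows what this number means. If the exact gain is $K$, then $\kappa\le(\delta/K)^2$ at every horizon. Our results imply that the expansion converges for all gain errors below $100\%$. For gain errors up to $30\%$, the quartic prediction is off by less than $0.9\%$ of $\cB_T$, however long the filter runs and however slowly it forgets.

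There are three main results. First, Theorem~\ref{thm:quartic} determines the exact worst-case range of the remainder in Eq.~\eqref{eq:source} relative to $\cB_T$, for each $T\ge3$ and each $\kappa>0$. Second, Theorem~\ref{thm:all} extends the expansion to all orders, with the sharp radius of convergence and with the best truncation constant up to an additive $O(1)$. That constant grows logarithmically and is governed by Landau's inequality for bounded analytic functions~\cite{landau}. Third, we convert these bounds into horizon-free statements about defect norms and solver residuals.

The proofs use several classical tools: the batch and innovations forms of the Kalman filter~\cite{kailath}, a finite-horizon form of the return-difference inequality~\cite{kalman}, and the fact that a feedback connection of contractions is a contraction~\cite{redheffer}. The condition $\kappa<1$ is of small-gain type~\cite{zames}. The new steps are a factorization that separates the task from the nonlinear feedback, and a class of analytic matrix functions that this feedback preserves.

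Section~\ref{sec:setting} fixes the setting and Sec.~\ref{sec:response} states the response theorems. Section~\ref{sec:control} gives the horizon-free consequences, Sec.~\ref{sec:extremal} presents the extremal examples, and Sec.~\ref{sec:discussion} concludes. All proofs are in the Appendixes.

\section{Inexact Gains in the Kalman Recursion}
\label{sec:setting}

\subsection{Reference and implemented covariances}

Consider the model
\[
x_k=Fx_{k-1}+w_{k-1},\qquad y_k=Hx_k+v_k,\qquad k=1,\dots,T,
\]
with $x_k\in\R^n$ and $y_k\in\R^m$. The initial state and the centered noises are independent and Gaussian, with covariances $P_0\succeq0$, $Q_k\succeq0$, and $R_k\succeq\underline rI$, where $\underline r>0$. This covers the model of Ref.~\cite{ji}: known inputs do not affect covariances, and input noise is absorbed into $Q_k$. We write $C:=HF$, use $\|\cdot\|$ for the spectral norm, and use $\oplus$ for block-diagonal sums.

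The Joseph map is $\mathcal J_k(P,K):=(I-KH)P(I-KH)^\T+KR_kK^\T$. Given defects $E_1,\dots,E_T\in\R^{n\times m}$, the implemented recursion starts from $\widehat P_0=P_0$ and reads
\begin{equation}
\begin{aligned}
\widetilde P_k&=F\widehat P_{k-1}F^\T+Q_{k-1},& S_k&=H\widetilde P_kH^\T+R_k,\\
K_k^{\rm loc}&=\widetilde P_kH^\T S_k^{-1},& \widehat P_k&=\mathcal J_k(\widetilde P_k,K_k^{\rm loc}+E_k).
\end{aligned}
\end{equation}
A star marks the reference recursion, which has the same initial covariance and no defects. Put
\[
\Xi_k:=\widehat P_k-\widehat P_k^\star,\qquad
\Gamma_k:=K_k^{\rm loc}-K_k^\star,\qquad
\delta:=\max_{k\le T}\|E_k\|_F.
\]
The reference loop and its propagator are $\Phi_k:=(I-K_k^\star H)F$ and $\Psi_{k,j}:=\Phi_k\cdots\Phi_{j+1}$, with $\Psi_{j,j}=I$. The following identities are from Ref.~\cite{ji} and are rederived in Appendix~\ref{app:identities}:
\begin{equation}
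\begin{gathered}
S_k=S_k^\star+C\Xi_{k-1}C^\T,\qquad
\Gamma_kS_k=\Phi_k\Xi_{k-1}C^\T,\\
\Xi_k=\Phi_k\Xi_{k-1}\Phi_k^\T+E_kS_kE_k^\T-\Gamma_kS_k\Gamma_k^\T.
\end{gathered}
\label{eq:recursion}
\end{equation}

\subsection{Response functionals}

Fix task metrics $M_k\succeq0$ and let $W_j:=\sum_{k=j}^T\Psi_{k,j}^\T M_k\Psi_{k,j}$. The leading covariance response is $\Omega_k:=\sum_{j\le k}\Psi_{k,j}E_jS_j^\star E_j^\T\Psi_{k,j}^\T$. With sums over $1\le k\le T$, the functionals of Ref.~\cite{ji} are
\begin{align*}
\cR_T&:=\sum_k\tr(M_k\Xi_k),&
\cB_T&:=\sum_k\tr(W_kE_kS_k^\star E_k^\T),\\
\cQ_T^{\rm res}&:=\sum_k\tr(W_kE_kS_kE_k^\T),&
\cC_T^{\rm infl}&:=\sum_k\tr(W_kE_kC\Omega_{k-1}C^\T E_k^\T),\\
\cQ_T^{\rm drift}&:=\sum_k\tr(W_k\Gamma_kS_k\Gamma_k^\T),&
\cC_T^{\rm reopt}&:=\sum_k\tr\bigl(W_k\Phi_k\Omega_{k-1}C^\T(S_k^\star)^{-1}C\Omega_{k-1}\Phi_k^\T\bigr).
\end{align*}
For deterministic defects, $\cR_T$ is the accumulated excess mean-square error in the metrics $M_k$. Unrolling Eq.~\eqref{eq:recursion} gives $\cR_T=\cQ_T^{\rm res}-\cQ_T^{\rm drift}$. We denote the remainder in Eq.~\eqref{eq:source} by
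\[
\cE_T:=\cR_T-\cB_T-\cC_T^{\rm infl}+\cC_T^{\rm reopt}.
\]

\subsection{Loop gain and innovation inflation}

Let $\cH_T$ be the strictly lower triangular $T\times T$ block matrix with blocks $(S_k^\star)^{-1/2}C\Psi_{k-1,j}$ for $j<k$. It describes how an error added to the estimate at step $j$ appears in the normalized reference innovation at step $k$. Define
\begin{equation}
G_T:=\cH_T\bigoplus_{j\le T}E_j(S_j^\star)^{1/2},\qquad
\kappa:=\|G_T\|^2,\qquad \gamma_T:=\|\cH_T\|.
\label{eq:kappa}
\end{equation}
The loop gain $\kappa$ is dimensionless and homogeneous of degree two in the defects. Like $\cB_T$, it is computed from the defects and the reference filter alone.

We measure the actual inflation of the innovations by
\[
D_k:=(S_k^\star)^{-1/2}S_k(S_k^\star)^{-1/2},\qquad
\lambda_k:=\max_{j\le k}\|D_j\|-1,\qquad\lambda_0:=0.
\]

\section{Response at Arbitrary Horizon}
\label{sec:response}

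\subsection{Factorization of the covariance mismatch}

Collect the propagated defects in the matrices
\[
U_k:=\bigl[\Psi_{k,1}E_1(S_1^\star)^{1/2},\ \dots,\ \Psi_{k,k}E_k(S_k^\star)^{1/2}\bigr],
\qquad g_k:=(S_k^\star)^{-1/2}CU_{k-1},
\]
where $U_0$ and $g_1$ are empty. Then $\Omega_k=U_kU_k^\T$, and the $k$th block row of $G_T$ is $[g_k,0]$. Let $G_k$ be the leading $k\times k$ block submatrix of $G_T$, and set
\[
A_k:=G_k^\T G_k,\qquad \Delta_k:=\bigoplus_{j\le k}g_jg_j^\T,\qquad \bD_k:=\bigoplus_{j\le k}D_j.
\]
These definitions give
\begin{equation}
A_k=(A_{k-1}+g_k^\T g_k)\oplus0_m,\qquad
0\preceq A_k\preceq\kappa I,\qquad 0\preceq\Delta_k\preceq\kappa I.
\label{eq:A}
\end{equation}
For a sequence $Y=(Y_k)$ of symmetric $km\times km$ matrices, write $\langle Y\rangle:=\sum_k\tr(M_kU_kY_kU_k^\T)$. This functional is linear and order preserving.

\begin{proposition}[Exact factorization]
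\label{prop:factor}
For every defect sequence and $1\le k\le T$,
\begin{equation}
\Xi_k=U_kX_kU_k^\T,\qquad X_k:=(\bD_k^{-1}+A_k)^{-1},\qquad D_k=I+g_kX_{k-1}g_k^\T.
\label{eq:factor}
\end{equation}
Moreover,
\begin{equation}
\cR_T=\langle X\rangle,\quad \cB_T=\langle I\rangle,\quad \cQ_T^{\rm res}=\langle\bD\rangle,\quad
\cC_T^{\rm infl}=\langle\Delta\rangle,\quad \cC_T^{\rm reopt}=\langle A\rangle.
\label{eq:dictionary}
\end{equation}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:identities}.
\end{proof}

All the nonlinearity lies in $X_k$, which depends only on $G_T$. A norm bound on the expansion of $X_k$ therefore gives a bound relative to $\cB_T$ for all tasks at once.

\subsection{Sharp signed-quartic response}

\begin{theorem}[Sharp signed-quartic response]
\label{thm:quartic}
For every model of Sec.~\ref{sec:setting}, all task metrics, all defect sequences, and every $T\ge3$,
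\begin{equation}
-\frac{\kappa^2}{1+\kappa}\,\cB_T\ \le\ \cE_T\ \le\ (\kappa^2+\kappa^3+\dots+\kappa^{T-1})\,\cB_T.
\label{eq:main}
\end{equation}
For each $T\ge3$ and each $\kappa>0$, each of the two bounds is attained with $\cB_T>0$, already for $n=3$ and $m=1$.

More generally, let $T\ge1$ and $L:=\max\{\kappa,\lambda_{T-1}\}$. Then $0\le\lambda_k\le\sum_{j=1}^{k-1}\kappa^j$ for $k\le T$, and
\begin{gather}
\frac{\Omega_k}{1+\kappa}\preceq\Xi_k\preceq(1+\lambda_k)\Omega_k,\qquad
\Gamma_kS_k\Gamma_k^\T\preceq\lambda_k\Omega_k,
\label{eq:sandwich}\\
|\cE_T|\le\kappa L\,\cB_T,\qquad
|\cQ_T^{\rm res}-\cB_T-\cC_T^{\rm infl}|\le\kappa L\,\cB_T,\qquad
|\cQ_T^{\rm drift}-\cC_T^{\rm reopt}|\le2\kappa L\,\cB_T.
\label{eq:parts}
\end{gather}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:quartic} for the inequalities and Proposition~\ref{prop:extremal} for the equality cases.
\end{proof}

At fixed $T$ and for $\delta\le\bar\delta$, the quantities $\kappa$, $\lambda_k$, $\Omega_k$, and $\cB_T$ are all $O_T(\delta^2)$. Equations~\eqref{eq:sandwich} and~\eqref{eq:parts} thus contain every assertion of Theorem~1 of Ref.~\cite{ji}. When $\kappa<1$, we obtain bounds in which the horizon no longer appears:
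\begin{equation}
\frac{\cB_T}{1+\kappa}\le\cR_T\le\frac{\cB_T}{1-\kappa},\qquad
-\frac{\kappa^2}{1+\kappa}\,\cB_T\le\cE_T\le\frac{\kappa^2}{1-\kappa}\,\cB_T.
\label{eq:free}
\end{equation}
Relative accuracy therefore holds even for defects that are almost invisible to the task. The restriction $\cB_T\ge\mu\delta^2$, used for this purpose in Ref.~\cite{ji}, is unnecessary.

\subsection{Response at all orders}

Replace each $E_k$ by $\sqrt z\,E_k$. The response becomes a rational function of $z$, with Taylor series
\[
\cR_T(\sqrt z\,E)=\sum_{j\ge1}z^j\,\cR_T^{(j)},\qquad
\cR_T^{(1)}=\cB_T,\qquad \cR_T^{(2)}=\cC_T^{\rm infl}-\cC_T^{\rm reopt}.
\]
The term $\cR_T^{(j)}$ has degree $2j$ in the defects, and is computed by matching powers of $z$ in Eq.~\eqref{eq:recursion}. The truncation error is governed by the Landau constants
\[
\Lambda_p:=\sum_{i=0}^{p-1}\alpha_i^2=\frac{\ln p}{\pi}+O(1),\qquad \alpha_i:=4^{-i}\binom{2i}{i}.
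\]

\begin{theorem}[All-order response]
\label{thm:all}
\leavevmode
\begin{enumerate}
\item[(a)] The function $z\mapsto\cR_T(\sqrt z\,E)$ has no pole with $\kappa|z|<1$. In particular, $\cR_T=\sum_{j\ge1}\cR_T^{(j)}$ whenever $\kappa<1$.
\item[(b)] Suppose that $F$ is invertible, $M_T\succ0$, only one defect is nonzero, and $\kappa>0$. Then there is a pole at $z=-1/\kappa$, and $\sum_j\cR_T^{(j)}$ diverges if $\kappa\ge1$.
\item[(c)] For $p\ge1$, let $c_p$ be the smallest constant such that
\begin{equation}
\Bigl|\cR_T-\sum_{j=1}^p\cR_T^{(j)}\Bigr|\le c_p\,\frac{\kappa^p}{1-\kappa}\,\cB_T
\label{eq:all}
\end{equation}
for all dimensions, models, horizons, task metrics, and defect sequences with $\kappa<1$. Then $c_1=c_2=1$, and for every $p$,
\[
\Lambda_p-2\le c_p\le\Lambda_p+4.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:all}. The lower bounds on $c_p$ use Proposition~\ref{prop:extremal}.
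\end{proof}

The first two orders suggest that a geometric series dominates the expansion term by term. Part~(c) shows that this fails at high orders, but only by a logarithm.

\section{Horizon-Free Control of the Response}
\label{sec:control}

\subsection{Local bounds on the loop gain}

The loop gain can be bounded without forming $G_T$.

\begin{proposition}[Loop-gain bounds]
\label{prop:gain}
For every defect sequence,
\begin{equation}
\kappa\le\gamma_T^2\max_{k\le T}\|E_kS_k^\star E_k^\T\|,\qquad
\max\{\kappa,\lambda_T\}\le\gamma_T^2\max_{k\le T}\|E_kS_kE_k^\T\|.
\label{eq:gain}
\end{equation}
The following bounds hold at every horizon.
\begin{enumerate}
\item[(a)] If $\beta\ge0$ and $FE_kS_k^\star E_k^\T F^\T\preceq\beta Q_k$ for all $k$, then $\kappa\le\beta$.
\item[(b)] If $Q_k\succeq\underline qI\succ0$ for all $k$, then $\gamma_T^2\le\|F\|^2/\underline q$.
\item[(c)] If $\|\Psi_{k,j}\|\le a\varrho^{k-j}$ for all $j\le k$, with $0<\varrho<1$, then $\gamma_T\le a\|C\|\,\underline r^{-1/2}/(1-\varrho)$.
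\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

Parts (a) and (b) assume neither stability nor detectability. By~(a), the expansion converges if the covariance injected by each defect is at most a fixed fraction $\beta<1$ of the next process noise. The steady scalar random walk has $Q=K^2S^\star$, which gives the bound $\kappa\le(\delta/K)^2$ quoted in the Introduction. Part~(c) allows singular process noise and transient growth of the reference loop.

\subsection{Defect caps and residual certificates}

The executed gain leaves the residual $\rho_k:=(K_k^{\rm loc}+E_k)S_k-\widetilde P_kH^\T=E_kS_k$. The execution rule of Ref.~\cite{ji}, with the uniform floor $\underline r$, accepts a gain when $\|\rho_k\|_F\le\underline r\,\delta_{\rm adm}$.

\begin{corollary}[Horizon-free remainders]
\label{cor:free}
Suppose that $\gamma_T\le\gamma$.
\begin{enumerate}
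\item[(a)] If $\|S_k^\star\|\le\bar s$ for all $k$ and $\epsilon:=\gamma^2\bar s\,\delta^2<1$, then Eqs.~\eqref{eq:free} and~\eqref{eq:all} hold with $\epsilon$ in place of $\kappa$.
\item[(b)] If $\|\rho_k\|_F\le\underline r\,\delta_{\rm adm}$ for all $k$, put $\epsilon:=\gamma^2\underline r\,\delta_{\rm adm}^2$. Then, whatever the size of $\epsilon$,
\[
\frac{\cB_T}{1+\epsilon}\le\cR_T\le(1+\epsilon)\cB_T,\qquad |\cE_T|\le\epsilon^2\,\cB_T.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
See Appendix~\ref{app:gain}.
\end{proof}

In particular, if $Q_k\succeq\underline qI$, every certified execution satisfies
\[
|\cE_T|\le\bigl(\|F\|^2\underline r/\underline q\bigr)^2\delta_{\rm adm}^4\,\cB_T,
\]
for all horizons, dimensions, observation matrices, and tolerances.

\subsection{Critical defect cap}

Without a residual certificate, some restriction on the size of the defects is needed. When $H$ has full column rank, we can identify it exactly. Let $C_{6,T}^{\rm opt}(\bar\delta):=\sup|\cE_T|/\delta^6$, over defect sequences with $0<\delta\le\bar\delta$, be the best constant in Eq.~\eqref{eq:source}.

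\begin{proposition}[Growth of the best absolute constant]
\label{prop:cap}
Suppose that $\operatorname{rank}H=n$ and that, for all $k$, $M_k=I$, $0\prec\underline qI\preceq Q_k\preceq\bar qI$, and $R_k\preceq\bar rI$. Put $\theta:=\bar\delta^2\|HF\|^2$. As $T\to\infty$,
\[
C_{6,T}^{\rm opt}(\bar\delta)=
\begin{cases}
O(T),&\theta<1,\\
\Theta(T^2),&\theta=1,\\
\Theta(\theta^T),&\theta>1.
\end{cases}
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

For comparison, the second-order time-uniform bound of Ref.~\cite{ji}, which allows any $H$, requires $\theta<1-\sup_k\|\Phi_k\|^2$.

\section{Extremal Defect Sequences}
\label{sec:extremal}

A single delay line supplies the extremal cases for the constants in both theorems. Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and take
\begin{equation}
Fe_1=0,\quad Fe_2=e_1,\quad Fe_3=e_2,\quad H=e_1^\T,\quad P_0=Q_k=0,\quad R_k=1.
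\label{eq:line}
\end{equation}
Defects and task metrics not specified below are zero.

\begin{proposition}[Extremal sequences]
\label{prop:extremal}
Let $\kappa>0$. In the model~\eqref{eq:line}, each of the following has loop gain $\kappa$ and $\cB_T>0$.
\begin{enumerate}
\item[(a)] Let $T\ge3$, $E_k=\sqrt\kappa\,e_2$ for all $k$, and $M_T=e_2e_2^\T$. Then $\cR_T=(1+\kappa+\dots+\kappa^{T-1})\cB_T$, and the upper bound in Eq.~\eqref{eq:main} is attained.
\item[(b)] Let $T\ge3$, $E_1=\sqrt\kappa\,e_2$, $E_2=\sqrt{\kappa/(1+\kappa)}\,e_2$, and $M_3=e_1e_1^\T$. Then the lower bound in Eq.~\eqref{eq:main} is attained.
\item[(c)] Let $p\ge2$, $T=2p-1$, $E_T=\sqrt\kappa\,e_3$, $M_T=e_3e_3^\T$, and
\[
E_{2j-1}=\sqrt\kappa\,\bigl(\sqrt{1-b_j}\,e_2+\sqrt{b_j}\,e_3\bigr),\qquad
b_j:=\frac{4j(j+2)}{(2j+1)(2j+3)}\in(0,1),
\]
for $1\le j<p$. Then $\cR_T^{(p+1)}\le-(\Lambda_p-1-2/\pi)\,\kappa^p\,\cB_T$.
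\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:extremal}.
\end{proof}

At fixed $T$, all quantities are continuous in $P_0$ and $Q_k$. The constants therefore cannot be improved by assuming that these covariances are positive definite.

\section{Discussion and Conclusions}
\label{sec:discussion}

The accuracy of the expansion of Ref.~\cite{ji} is controlled by one loop gain. Below $\kappa=1$, every truncation has a relative error bound independent of the horizon, the dimensions, and the task. From $\kappa=1$ on, the series can diverge and the relative quartic remainder can grow without bound in $T$. That growth is one-sided: the quartic prediction never exceeds the true response by more than $\kappa^2\cB_T/(1+\kappa)$. A residual certificate removes the growth because it bounds the actual injection $E_kS_kE_k^\T$, which a cap on $\|E_k\|_F$ does not do.

The constants are optimal over all models and tasks with a given $\kappa$, so a particular model may do better. We have not determined $c_p$ exactly for $p\ge3$, nor the critical cap of Proposition~\ref{prop:cap} when $\operatorname{rank}H<n$. As in Ref.~\cite{ji}, the initialization is matched and the covariance update itself is assumed exact.

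\appendix

\section{Covariance Identities}
\label{app:identities}

Completing the square gives, for any gain $K$,
\begin{equation}
\mathcal J_k(\widetilde P_k,K)=\mathcal J_k(\widetilde P_k,K_k^{\rm loc})+(K-K_k^{\rm loc})S_k(K-K_k^{\rm loc})^\T.
\label{eq:square}
\end{equation}
The first two identities in Eq.~\eqref{eq:recursion} follow from $\widetilde P_k-\widetilde P_k^\star=F\Xi_{k-1}F^\T$ and $K_k^\star S_k^\star=\widetilde P_k^\star H^\T$. For the third, apply Eq.~\eqref{eq:square} with $K=K_k^{\rm loc}+E_k$ and with $K=K_k^\star$. Subtract, and use $\mathcal J_k(\widetilde P_k,K_k^\star)=\widehat P_k^\star+\Phi_k\Xi_{k-1}\Phi_k^\T$.

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
The Joseph map preserves positive semidefiniteness, so $D_k\succ0$ and $X_k$ is well defined. For $k=1$ we have $D_1=X_1=I$ and $\Xi_1=E_1S_1^\star E_1^\T$, as required.

Suppose that $\Xi_{k-1}=U_{k-1}X_{k-1}U_{k-1}^\T$. The first identity in Eq.~\eqref{eq:recursion} gives $D_k=I+g_kX_{k-1}g_k^\T$. The second gives
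\begin{equation}
\Gamma_kS_k\Gamma_k^\T=\Phi_kU_{k-1}\,X_{k-1}g_k^\T D_k^{-1}g_kX_{k-1}\,U_{k-1}^\T\Phi_k^\T.
\label{eq:drift}
\end{equation}
By Eq.~\eqref{eq:A} and the Woodbury identity,
\begin{equation}
X_k=(X_{k-1}^{-1}+g_k^\T g_k)^{-1}\oplus D_k
=(X_{k-1}-X_{k-1}g_k^\T D_k^{-1}g_kX_{k-1})\oplus D_k.
\label{eq:Xstep}
\end{equation}
Since $U_k=[\Phi_kU_{k-1},\,E_k(S_k^\star)^{1/2}]$, the matrix $U_kX_kU_k^\T$ is the right side of the recursion for $\Xi_k$. This proves Eq.~\eqref{eq:factor} and $\cR_T=\langle X\rangle$.

For $Y=I,\bD,\Delta,A$, the increment $U_kY_kU_k^\T-\Phi_kU_{k-1}Y_{k-1}U_{k-1}^\T\Phi_k^\T$ equals, respectively,
\[
E_kS_k^\star E_k^\T,\qquad E_kS_kE_k^\T,\qquad E_kC\Omega_{k-1}C^\T E_k^\T,\qquad
\Phi_k\Omega_{k-1}C^\T(S_k^\star)^{-1}C\Omega_{k-1}\Phi_k^\T.
\]
Unrolling these recursions and using the definition of $W_k$ proves the rest of Eq.~\eqref{eq:dictionary}.
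\end{proof}

\section{Response Analysis}

If $\kappa=0$, then $X_k=\bD_k=I$ and $A_k=\Delta_k=0$, and the bounds in both theorems are immediate. We assume $\kappa>0$.

\subsection{Proof of the quartic bounds}
\label{app:quartic}

\emph{First-order bounds.} Equation~\eqref{eq:factor} gives $I\preceq\bD_k\preceq(1+\lambda_k)I$. With Eq.~\eqref{eq:A}, this yields
\begin{equation}
(1+\kappa)^{-1}I\preceq X_k\preceq\bD_k\preceq(1+\lambda_k)I,
\qquad
\bD_k-I\preceq(1+\lambda_{k-1})\Delta_k.
\label{eq:first}
\end{equation}
Hence $\lambda_k\le\kappa(1+\lambda_{k-1})$. Since $\lambda_1=0$, we get $\lambda_k\le\sum_{j=1}^{k-1}\kappa^j$. Congruence by $U_k$ gives the bounds on $\Xi_k$ in Eq.~\eqref{eq:sandwich}.

The matrix $X_{k-1}^{1/2}g_k^\T D_k^{-1}g_kX_{k-1}^{1/2}$ has the same nonzero eigenvalues as $I-D_k^{-1}$. Therefore
\[
X_{k-1}g_k^\T D_k^{-1}g_kX_{k-1}\preceq\frac{\lambda_k}{1+\lambda_k}X_{k-1}\preceq\lambda_kI.
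\]
Equation~\eqref{eq:drift} and $\Phi_k\Omega_{k-1}\Phi_k^\T\preceq\Omega_k$ complete Eq.~\eqref{eq:sandwich}.

Now put $Y_k:=X_k-I-\Delta_k+A_k$, so that $\cE_T=\langle Y\rangle$. We prove that
\begin{equation}
-\frac{\kappa^2}{1+\kappa}I\preceq Y_k\preceq\kappa\max\{\kappa,\lambda_{k-1}\}\,I.
\label{eq:Y}
\end{equation}

\emph{Lower bound.} We have $X_{j-1}^{-1}+g_j^\T g_j=\bD_{j-1}^{-1}+A_{j-1}+g_j^\T g_j\preceq(1+\kappa)I$. The Woodbury identity gives
\[
D_j^{-1}=I-g_j(X_{j-1}^{-1}+g_j^\T g_j)^{-1}g_j^\T\preceq I-\frac{g_jg_j^\T}{1+\kappa}.
\]
Every positive-definite matrix $X$ satisfies $X\succeq2I-X^{-1}$. Thus
\[
X_k\succeq2I-\bD_k^{-1}-A_k\succeq I+\frac{\Delta_k}{1+\kappa}-A_k,
\]
and $Y_k\succeq-\frac{\kappa}{1+\kappa}\Delta_k\succeq-\frac{\kappa^2}{1+\kappa}I$.

\emph{Upper bound.} Set $\ell:=\max\{\kappa,\lambda_{k-1}\}$, drop the index $k$, and let $N:=(I+A)^{-1}$. The matrix
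\[
\begin{pmatrix}\bD&I\\ I&\bD^{-1}\end{pmatrix}+\begin{pmatrix}A&A\\ A&A\end{pmatrix}
\]
is positive semidefinite. Its Schur complement gives $(I+A)X(I+A)\preceq\bD+A$. Using Eq.~\eqref{eq:first},
\[
X\preceq N+N(\bD-I)N\preceq N+(1+\ell)N\Delta N.
\]
Since $N-I+A=A^2N$, it follows that
\[
Y\preceq A^2N+(1+\ell)N\Delta N-\Delta.
\]
The matrices $A$ and $\Delta$ need not commute. To eliminate $\Delta$, let $Z:=(1+\ell)N-I=(\ell I-A)N$. Expanding both sides verifies the identity
\[
\ell\bigl[(1+\ell)N\Delta N-\Delta\bigr]=Z\Delta Z-(1+\ell)(I-N)\Delta(I-N).
\]
Because $0\preceq\Delta\preceq\kappa I$, the right side is at most $\kappa Z^2$. Hence $Y\preceq A^2N+(\kappa/\ell)Z^2$, which is a function of $A$ alone. At an eigenvalue $a$ of $A$ we have $0\le a\le\kappa\le\ell$, so
\[
\frac{a^2}{1+a}+\frac{\kappa}{\ell}\,\frac{(\ell-a)^2}{(1+a)^2}\le\kappa a+\kappa(\ell-a)=\kappa\ell.
\]
This proves Eq.~\eqref{eq:Y}.

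\emph{Conclusion.} Applying $\langle\cdot\rangle$ gives $-\frac{\kappa^2}{1+\kappa}\cB_T\le\cE_T\le\kappa L\cB_T$, and hence the first bound in Eq.~\eqref{eq:parts}. For $T\ge3$ we have $L\le\kappa+\dots+\kappa^{T-2}$, which gives Eq.~\eqref{eq:main}. Next,
\[
\bD_k-I-\Delta_k=\bigoplus_{j\le k}g_j(X_{j-1}-I)g_j^\T
\]
has norm at most $\kappa L$ by Eq.~\eqref{eq:first}. This gives the second bound in Eq.~\eqref{eq:parts}. The third follows from
$\cQ_T^{\rm drift}-\cC_T^{\rm reopt}=(\cQ_T^{\rm res}-\cB_T-\cC_T^{\rm infl})-\cE_T$. \qed

\subsection{An invariant class of analytic functions}

Call a square rational matrix function \emph{contractive} if it has no pole in $|z|<1$ and has norm at most one there. Let $\mathfrak D$ be the class of functions, of any size, of the form
\[
D(z)=\frac{I-\Sigma(z)}{1-z},\qquad\Sigma\text{ contractive},\qquad\Sigma(z)^\T=\Sigma(z).
\]
It contains $I$, with $\Sigma=zI$, and it is closed under three operations.
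\begin{enumerate}
\item[(i)] Direct sums.
\item[(ii)] $D\mapsto I+zD$, which replaces $\Sigma$ by $z\Sigma$.
\item[(iii)] $D\mapsto ODO^\T$ for a real rectangular matrix $O$ with $\|O\|\le1$. This replaces $\Sigma$ by $V(\Sigma\oplus I)V^\T$, where $V:=[O,(I-OO^\T)^{1/2}]$ satisfies $VV^\T=I$.
\end{enumerate}

For $f=\sum_jf_jz^j$ analytic in the unit disk, $p\ge1$, and $0<t<1$, define the averaged tail
\[
\tau_{p,t}f:=(1-t)\sum_{j\ge p}t^{j-p}f_j.
\]
We use Landau's theorem~\cite{landau}: if a scalar analytic function satisfies $|f|\le1$ in the unit disk, then $|f_0+\dots+f_{p-1}|\le\Lambda_p$. Testing against pairs of unit vectors gives the same bound in norm for contractive matrix functions.

\begin{lemma}
\label{lem:class}
Let $D\in\mathfrak D$, let $A$ be real with $0\preceq A\preceq I$, and put $X:=D(I+zAD)^{-1}$. Then:
\begin{enumerate}
\item[(a)] $X$ has no pole in $|z|<1$.
\item[(b)] $I+zgXg^\T\in\mathfrak D$ for every real $g$ with $g^\T g\preceq I-A$.
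\item[(c)] $\|\tau_{p,t}X\|\le\Lambda_p+4$ for all $p\ge1$ and $0<t<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $X$ is symmetric, since it also equals $(I+zDA)^{-1}D$. We first apply the standard dilation of $A$ to a projection. Let
\[
J:=\begin{pmatrix}A^{1/2}\\ (I-A)^{1/2}\end{pmatrix},\qquad \Pi:=I\oplus0,\qquad \Pi':=0\oplus I,
\]
so that $J^\T J=I$ and $J^\T\Pi J=A$. By~(iii), $\widehat D:=JDJ^\T=(I-\Sigma)/(1-z)$ with $\Sigma$ contractive. Put $\widehat X:=JXJ^\T$. The relation $J^\T(I+z\Pi\widehat D)=(I+zAD)J^\T$ shows that $\widehat X=\widehat D(I+z\Pi\widehat D)^{-1}$. Also,
\[
(1-z)(I+z\Pi\widehat D)=\bigl(\Pi+(1-z)\Pi'\bigr)(I-z\Pi\Sigma).
\]
We obtain the identity of rational functions
\begin{equation}
\widehat X=(I-\Sigma)(I-z\Pi\Sigma)^{-1}\Bigl(\Pi+\frac{\Pi'}{1-z}\Bigr).
\label{eq:hatX}
\end{equation}
Since $\|z\Pi\Sigma\|<1$ in the disk and $X=J^\T\widehat XJ$, part~(a) follows.

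For a constant complex vector $u$, define the analytic functions $\xi:=(I-z\Pi\Sigma)^{-1}u$ and $\eta:=\Sigma\xi$. They satisfy
\begin{equation}
\xi=u+z\Pi\eta.
\label{eq:loop}
\end{equation}
Because $\Pi'(I-z\Pi\Sigma)^{-1}=\Pi'$, Eq.~\eqref{eq:hatX} gives
\begin{equation}
\Pi'\widehat X\Pi'=\frac{\Pi'-\Sigma'}{1-z},\qquad \Sigma':=\Pi'\Sigma(I-z\Pi\Sigma)^{-1}\Pi'.
\label{eq:corner}
\end{equation}
If $u=\Pi'u$, then $\Sigma'u=\Pi'\eta$, and at each point of the disk
\[
\|\Pi\eta\|^2+\|\Pi'\eta\|^2\le\|\xi\|^2=\|u\|^2+|z|^2\|\Pi\eta\|^2.
\]
Thus $\Sigma'$ is contractive. The lower right block of $\widehat X$, namely $(I-A)^{1/2}X(I-A)^{1/2}$, therefore belongs to $\mathfrak D$. If $g^\T g\preceq I-A$, then $g=O(I-A)^{1/2}$ with $O$ real and $\|O\|\le1$. Operations (iii) and (ii) now prove~(b).

For~(c), let $u$ be arbitrary. Equation~\eqref{eq:loop} gives $\xi_0=u$ and $\xi_j=\Pi\eta_{j-1}$ for the Taylor coefficients. Truncating $\xi$ after degree $j$ does not change $\eta_0,\dots,\eta_j$. Parseval's identity and $\|\Sigma\|\le1$ therefore give
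\[
\sum_{i\le j}\|\eta_i\|^2\le\sum_{i\le j}\|\xi_i\|^2\le\|u\|^2+\sum_{i<j}\|\eta_i\|^2.
\]
Hence $\|\eta_j\|\le\|u\|$ and $\|\xi_j\|\le\|u\|$ for every $j$. When $u=\Pi u$, Eq.~\eqref{eq:hatX} gives $\widehat Xu=\xi-\eta$. So every coefficient of $\widehat X\Pi$ has norm at most $2$, and $\|(\tau_{p,t}\widehat X)\Pi\|\le2$. By symmetry, all blocks of $\tau_{p,t}\widehat X$ except the lower right one have norm at most $2$.

By Eq.~\eqref{eq:corner}, the $j$th coefficient of $\Pi'\widehat X\Pi'$ is $\Pi'-s_j$, where $s_j:=\sum_{i\le j}\Sigma'_i$. Comparing the weight of each $\Sigma_i'$ on the two sides shows that
\[
(1-t)\sum_{j\ge p}t^{j-p}s_j=\sum_{i\ge0}t^{|i-p|}\Sigma'_i+(1-t)\sum_{j<p}t^{p-1-j}s_j.
\]
The first sum on the right is the Poisson integral, at the point $t$, of $\zeta^{-p}\Sigma'(\zeta)$ on $|\zeta|=1$. Its norm is at most $1$. The second term has norm at most $\Lambda_p$ by Landau's theorem. The lower right block of $\tau_{p,t}\widehat X$ thus has norm at most $\Lambda_p+2$. Splitting $\tau_{p,t}\widehat X$ into its block-diagonal and off-diagonal parts gives $\|\tau_{p,t}\widehat X\|\le\Lambda_p+4$. Compression by $J$ proves~(c).
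\end{proof}

\subsection{Proof of the all-order response}
\label{app:all}

Put $\bar g_k:=g_k/\sqrt\kappa$ and $\bar A_k:=A_k/\kappa$. Define rational functions by $\bar D_1=I$ and
\[
\bar X_k(z):=\bar\bD_k(z)\bigl(I+z\bar A_k\bar\bD_k(z)\bigr)^{-1},\qquad
\bar D_{k+1}(z):=I+z\bar g_{k+1}\bar X_k(z)\bar g_{k+1}^\T,
\]
where $\bar\bD_k:=\bigoplus_{j\le k}\bar D_j$. Proposition~\ref{prop:factor}, applied to $\sqrt z\,E$ for $z>0$, gives
\begin{equation}
\cR_T(\sqrt z\,E)=z\,\langle\bar X(\kappa z)\rangle.
\label{eq:scaled}
\end{equation}
By Eq.~\eqref{eq:A}, $\bar A_k\preceq I$ and $\bar g_{k+1}^\T\bar g_{k+1}\preceq I-\bar A_k$. Induction with Lemma~\ref{lem:class}(b) and closure under direct sums shows that $\bar\bD_k\in\mathfrak D$ for all $k$. Lemma~\ref{lem:class}(a) now proves part~(a) of Theorem~\ref{thm:all}.

For part~(b), let $E_i$ be the nonzero defect. Then $D_i=I$. For $k\ge i$, the matrix $U_k$ is supported on its $i$th block $u_k:=\Psi_{k,i}E_i(S_i^\star)^{1/2}$, and $A_k$ is supported on its $(i,i)$ block $a_k$. Hence
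\[
\cR_T(\sqrt z\,E)=z\sum_{k\ge i}\tr\bigl(M_ku_k(I+za_k)^{-1}u_k^\T\bigr).
\]
Diagonalizing each $a_k$ writes this as a finite sum of terms $\omega z/(1+az)$ with $\omega\ge0$ and $0\le a\le\kappa$. An eigenvector $\xi$ of $a_T$ with eigenvalue $\kappa>0$ satisfies $E_i(S_i^\star)^{1/2}\xi\ne0$. Each $\Phi_k$ is invertible, because $\det(I-K_k^\star H)=\det R_k/\det S_k^\star\ne0$. Thus $u_T\xi\ne0$, and since $M_T\succ0$, some term has $a=\kappa$ and $\omega>0$. This gives the pole and the bound $|\cR_T^{(j)}|\ge\omega\kappa^{j-1}$.

For part~(c), Eq.~\eqref{eq:scaled} gives, when $\kappa<1$,
\[
\cR_T-\sum_{j=1}^p\cR_T^{(j)}=\frac{\kappa^p}{1-\kappa}\,\langle\tau_{p,\kappa}\bar X\rangle.
\]
The matrices $\tau_{p,\kappa}\bar X_k$ are real symmetric, so Lemma~\ref{lem:class}(c) gives $c_p\le\Lambda_p+4$. Equation~\eqref{eq:free} gives $c_1,c_2\le1$. Conversely, applying Eq.~\eqref{eq:all} to $\sqrt z\,E$ and letting $z\downarrow0$ gives $|\cR_T^{(p+1)}|\le c_p\kappa^p\cB_T$. Proposition~\ref{prop:extremal}(a) with $T>p$ then yields $c_p\ge1$. Proposition~\ref{prop:extremal}(c) yields $c_p\ge\Lambda_p-2$ for $p\ge2$, and the case $p=1$ is trivial. \qed

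\section{Horizon-Free Bounds}

\subsection{Loop gain and certificates}
\label{app:gain}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
The first bound in Eq.~\eqref{eq:gain} follows from Eq.~\eqref{eq:kappa}. For the second, consider
\[
G_T\bD_TG_T^\T=\cH_T\Bigl(\bigoplus_kE_kS_kE_k^\T\Bigr)\cH_T^\T.
\]
Its norm is at most $\gamma_T^2\max_k\|E_kS_kE_k^\T\|$. Its norm is at least $\kappa$, since $\bD_T\succeq I$. It is also at least $\lambda_T$, since the $k$th diagonal block is $g_k\bD_{k-1}g_k^\T\succeq g_kX_{k-1}g_k^\T=D_k-I$.

For (a) and (b), the prediction error $\varepsilon_k$ of the reference filter obeys
\[
\varepsilon_{k+1}=F(I-K_k^\star H)\varepsilon_k-FK_k^\star v_k+w_k.
\]
For $1\le j<k$, let $V_{k,j}$ be the coefficient of $w_j$ in $\varepsilon_k$. Then $V_{j+1,j}=I$ and $V_{k+1,j}=F(I-K_k^\star H)V_{k,j}$, so $V_{k,j}F=F\Psi_{k-1,j}$ by induction. Let $\mathcal V$ be the strictly lower triangular matrix with blocks $(S_k^\star)^{-1/2}HV_{k,j}$. Then $\cH_T=\mathcal V\bigoplus_jF$.

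The normalized innovations $(S_k^\star)^{-1/2}(H\varepsilon_k+v_k)$ of the exact Kalman filter are uncorrelated with identity covariance~\cite{kailath}. Stacked into one vector, they equal $\mathcal V(w_j)_{j\ge1}$ plus a function of $x_0$, $w_0$, and the $v_k$. The two summands are independent, so
\[
\mathcal V\Bigl(\bigoplus_jQ_j\Bigr)\mathcal V^\T\preceq I.
\]
Now $G_TG_T^\T=\mathcal V(\bigoplus_jFE_jS_j^\star E_j^\T F^\T)\mathcal V^\T$ proves~(a). Likewise, $FF^\T\preceq(\|F\|^2/\underline q)Q_j$ proves~(b).

For~(c), the $i$th block subdiagonal of $\cH_T$ has norm at most $a\|C\|\underline r^{-1/2}\varrho^{i-1}$. Sum over $i\ge1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
In case~(a), Eq.~\eqref{eq:gain} gives $\kappa\le\epsilon$, and all the bounds weaken as $\kappa$ increases. In case~(b), $\|E_kS_kE_k^\T\|=\|\rho_kS_k^{-1}\rho_k^\T\|\le\underline r\,\delta_{\rm adm}^2$. Hence $\max\{\kappa,\lambda_T\}\le\epsilon$, and Eqs.~\eqref{eq:sandwich} and~\eqref{eq:parts} apply.
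\end{proof}

\subsection{Critical cap}
\label{app:cap}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
Let $\sigma_k:=\sum_{i=0}^{k-1}\theta^i$, and let $H^+$ be a left inverse of $H$. We write $c$ for constants that depend only on $F$, $H$, $P_0$, the covariance bounds, and $\bar\delta$. Equation~\eqref{eq:square}, used with $K=H^+$ and with the executed gain, gives
\[
\widehat P_k\preceq H^+R_k(H^+)^\T+E_kS_kE_k^\T.
\]
Thus $\|S_{k+1}\|\le c+\theta\|S_k\|$ and $\|S_k\|\le c\sigma_k$. The same argument without defects gives $\|S_k^\star\|\le c$. Proposition~\ref{prop:gain}, used at horizons $T$ and $k$, now gives $\kappa\le c\delta^2$ and $\lambda_k\le c\delta^2\sigma_k$.

From $H\Phi_k=R_k(S_k^\star)^{-1}C$ we get $\Phi_kU_{k-1}=H^+R_k(S_k^\star)^{-1/2}g_k$. Hence $\|U_k\|^2\le c\kappa+c\delta^2\le c\delta^2$. Equation~\eqref{eq:Y} then yields
\[
|\cE_T|\le c\,\delta^6\sum_{k\le T}\sigma_k,
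\]
which proves the three upper bounds. We also have $\cB_T+\cC_T^{\rm infl}\le(1+\kappa)\cB_T\le cT$.

For the lower bounds, choose unit vectors with $C\xi=\|C\|\eta$, and take $E_k=\bar\delta\,\xi\eta^\T$ for all $k$. Equation~\eqref{eq:Xstep} gives $\Xi_k\succeq E_kS_kE_k^\T$. Therefore
\[
\eta^\T S_{k+1}\eta\ge\underline r+\theta\,\eta^\T S_k\eta,\qquad
\tr\Xi_k\ge\bar\delta^2\eta^\T S_k\eta\ge\bar\delta^2\underline r\,\sigma_k.
\]
It follows that $\cE_T\ge\bar\delta^2\underline r\sum_{k\le T}\sigma_k-cT$, which has the stated order when $\theta\ge1$.
\end{proof}

\section{Analysis of the Extremal Sequences}
\label{app:extremal}

This appendix proves Proposition~\ref{prop:extremal}. In the model~\eqref{eq:line}, $K_k^\star=0$, $S_k^\star=1$, and $\Phi_k=F$. The only possible nonzero entries of $G_T$ are
\[
[G_T]_{j+1,j}=e_2^\T E_j,\qquad [G_T]_{j+2,j}=e_3^\T E_j.
\]
In all three cases, the columns of $G_T$ have disjoint supports and their largest squared norm is $\kappa$. So the loop gain is $\kappa$, and $A_k$ and $X_k$ are diagonal. By Eq.~\eqref{eq:Xstep}, the last diagonal entry of $X_k$ is $D_k$.

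\subsection{Equality in the quartic bounds}

In case~(a), $D_1=1$ and $D_k=1+\kappa D_{k-1}$. Since $e_2^\T U_T=(0,\dots,0,\sqrt\kappa)$, we get
\[
\cB_T=\kappa,\qquad \cC_T^{\rm infl}=\kappa^2,\qquad \cC_T^{\rm reopt}=0,\qquad \cR_T=\kappa(1+\kappa+\dots+\kappa^{T-1}).
\]

In case~(b), put $a:=\kappa/(1+\kappa)$. Then $e_1^\T U_3=(0,\sqrt a,0)$ and $\cB_T=a$. The second diagonal entries of $\bD_3$, $\Delta_3$, and $A_3$ are $1+\kappa$, $\kappa$, and $a$. That of $X_3$ is therefore $1$, and
\[
\cE_T=(a-\kappa)\cB_T=-\frac{\kappa^2}{1+\kappa}\,\cB_T.
\]

\subsection{Logarithmic growth}

In case~(c), Eq.~\eqref{eq:factor} gives $D_{2j+1}=d_j(\kappa)$, where
\begin{equation}
d_0(z)=1,\qquad d_j(z)=1+\frac{b_jz}{d_{j-1}(z)^{-1}+(1-b_j)z}.
\label{eq:d}
\end{equation}
Since $e_3^\T U_T=(0,\dots,0,\sqrt\kappa)$, we have $\cB_T=\kappa$ and $\cR_T(\sqrt z\,E)=\kappa z\,d_{p-1}(\kappa z)$. Writing $[z^p]$ for the coefficient of $z^p$, we must show that
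\begin{equation}
[z^p]\,d_{p-1}\le1-\Lambda_p+2/\pi.
\label{eq:goal}
\end{equation}

\emph{Step 1: solving the recursion.} The numbers $\alpha_i$ and $\beta_i:=(2i+1)\alpha_i$ are the Taylor coefficients of $(1-z)^{-1/2}$ and $(1-z)^{-3/2}$. The first sequence decreases to zero and the second increases. Define
\[
\varphi_j(z):=\frac1{\beta_j}\sum_{i=0}^j\beta_i\beta_{j-i}z^i,\qquad \psi_j:=\varphi_{j+1}-z\varphi_j.
\]
The $\varphi_j$ are Gegenbauer polynomials of index $3/2$, up to a change of variable and normalization. Their generating function $f(t):=\sum_j\beta_j\varphi_jt^j=(1-(1+z)t+zt^2)^{-3/2}$ satisfies
\[
(1-(1+z)t+zt^2)f'(t)=\tfrac32(1+z-2zt)f(t).
\]
Compare coefficients of $t^j$ and use $(j+1)\beta_{j+1}=(j+\frac32)\beta_j$. For $j\ge1$ this gives
\[
\varphi_{j+1}=(1+z)\varphi_j-b_jz\varphi_{j-1},\qquad\text{that is,}\qquad \psi_j=\varphi_j-b_jz\varphi_{j-1}.
\]
We claim that $d_j=\varphi_j/\psi_j$. This holds for $j=0$, since $\varphi_0=\psi_0=1$. If it holds for $j-1$, the denominator in Eq.~\eqref{eq:d} equals $\psi_j/\varphi_{j-1}$. Then $d_j=1+b_jz\varphi_{j-1}/\psi_j=\varphi_j/\psi_j$.

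\emph{Step 2: extracting the coefficient.} Write $\psi:=\psi_{p-1}=\sum_{i=0}^p\mu_iz^i$. Using $\beta_{i-1}=2i\alpha_i$, with $\beta_{-1}=0$, and $\beta_{p-1}=2p\beta_p/(2p+1)$, we find
\[
\mu_i=\frac{\beta_i\beta_{p-i}}{\beta_p}-\frac{\beta_{i-1}\beta_{p-i}}{\beta_{p-1}}
=\alpha_i\,\frac{\beta_{p-i}}{\beta_p}\Bigl(1-\frac ip\Bigr).
\]
Since $\alpha_{p-i}\ge\alpha_p$, we have $1-i/p\le\beta_{p-i}/\beta_p\le1$. Hence
\begin{equation}
1=\mu_0\ge\mu_1\ge\dots\ge\mu_p=0,\qquad \alpha_i(1-2i/p)\le\mu_i\le\alpha_i.
\label{eq:mu}
\end{equation}
Each $\varphi_j$ satisfies $z^j\varphi_j(1/z)=\varphi_j(z)$. Therefore $z^p\psi(1/z)=\varphi_p-\varphi_{p-1}=\psi-(1-z)\varphi_{p-1}$, and
\[
d_{p-1}(z)=\frac1{1-z}-\frac{z^p\psi(1/z)}{(1-z)\psi(z)}.
\]
The quotient $z^p\psi(1/z)/\psi(z)$ is a tapered version of Landau's extremal function, in which $\psi$ would be a partial sum of $(1-z)^{-1/2}$. Defining $r_i$ by $\sum_ir_iz^i=1/[(1-z)\psi(z)]$, we obtain
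\begin{equation}
[z^p]\,d_{p-1}=1-\sum_{i<p}\mu_ir_i.
\label{eq:coef}
\end{equation}

\emph{Step 3: a renewal comparison.} Set $\mu_i=0$ for $i>p$. By Eq.~\eqref{eq:mu}, there is a random variable $\nu$ with values in the positive integers such that $\Pr(\nu>i)=\mu_i$. It satisfies $(1-z)\psi(z)=1-\mathbb Ez^\nu$. For independent copies $\nu_1,\nu_2,\dots$, it follows that
\[
\sum_{i\le l}r_i=\sum_{h\ge0}\Pr(\nu_1+\dots+\nu_h\le l).
\]
Apply the same construction to a variable $\nu'$ with $\Pr(\nu'>i)=\alpha_i$. The sequence corresponding to $r_i$ is then $\alpha_i$ itself, because $1/[(1-z)(1-z)^{-1/2}]=(1-z)^{-1/2}$. Since $\mu_i\le\alpha_i$, the variables can be coupled so that $\nu\le\nu'$. Hence $\sum_{i\le l}r_i\ge\sum_{i\le l}\alpha_i$ for every $l$.

Summation by parts, Eq.~\eqref{eq:mu}, and Wallis's inequality $i\alpha_i^2\le1/\pi$ now give
\[
\sum_{i<p}\mu_ir_i=\sum_{l<p}(\mu_l-\mu_{l+1})\sum_{i\le l}r_i
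\ge\sum_{i<p}\mu_i\alpha_i
\ge\Lambda_p-\frac2p\sum_{i<p}i\alpha_i^2
\ge\Lambda_p-\frac2\pi.
\]
With Eq.~\eqref{eq:coef}, this proves Eq.~\eqref{eq:goal} and completes the proof of Proposition~\ref{prop:extremal}. \qed

\begin{thebibliography}{99}

\bibitem{verhaegen} M. Verhaegen and P. Van Dooren, Numerical aspects of different Kalman filter implementations, IEEE Trans. Autom. Control \textbf{31}, 907 (1986).

\bibitem{bardsley} J. M. Bardsley, A. Parker, A. Solonen, and M. Howard, Krylov space approximate Kalman filtering, Numer. Linear Algebra Appl. \textbf{20}, 171 (2013).

\bibitem{ji} Y. Ji, D. Willsch, O. \c{S}ensebat, P. Arkalgud Ganeshamurthy, Z. Pei, M. S. Alam, I. Stoyanova, F. K. Wilhelm, B. Zhao, C. Wang, and K. Michielsen, Repairability of inexact solvers in recursive state estimation with machine learning, arXiv:2609.28425 (2026).

\bibitem{li} H. Li and Y.-H. Ni, Policy optimization of finite-horizon Kalman filter with unknown noise covariance, Automatica \textbf{177}, 112320 (2025).

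\bibitem{yang} G.-H. Yang and J. L. Wang, Robust nonfragile Kalman filtering for uncertain linear systems with estimator gain uncertainty, IEEE Trans. Autom. Control \textbf{46}, 343 (2001).

\bibitem{sun} J.-G. Sun, Perturbation theory for algebraic Riccati equations, SIAM J. Matrix Anal. Appl. \textbf{19}, 39 (1998).

\bibitem{bdp} A. N. Bishop, P. Del Moral, and S. D. Pathiraja, Perturbations and projections of Kalman--Bucy semigroups, arXiv:1701.05978 (2017).

\bibitem{newton} R. Newton, L. Balzano, and P. Seiler, A frequency domain approach to bounding Riccati equation perturbations, arXiv:2609.38515 (2026).

\bibitem{bdn} A. N. Bishop, P. Del Moral, and A. Niclas, A perturbation analysis of stochastic matrix Riccati diffusions, arXiv:1709.05071 (2017).

\bibitem{pang} B. Pang and Z.-P. Jiang, Robust reinforcement learning: A case study in linear quadratic regulation, arXiv:2008.11592 (2020).

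\bibitem{rodriguez} C. Rodr\'iguez, V. Sosa, and J. Becerril, Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule, arXiv:2612.16097 (2026).

\bibitem{landau} E. Landau, Absch\"atzung der Koeffizientensumme einer Potenzreihe, Arch. Math. Phys. \textbf{21}, 42 and 250 (1913).

\bibitem{kailath} T. Kailath, A. H. Sayed, and B. Hassibi, \emph{Linear Estimation} (Prentice Hall, 2000).

\bibitem{kalman} R. E. Kalman, When is a linear control system optimal?, J. Basic Eng. \textbf{86}, 51 (1964).

\bibitem{redheffer} R. M. Redheffer, On a certain linear fractional transformation, J. Math. and Phys. \textbf{39}, 269 (1960).

\bibitem{zames} G. Zames, On the input-output stability of time-varying nonlinear feedback systems, Part I, IEEE Trans. Autom. Control \textbf{11}, 228 (1966).

\end{thebibliography}

\end{document}
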